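# A Short Proof of the Bahadur Representation in the Density-on-scalar Single-index Quantile Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou et al. (2022) estimate the coefficient function of a density-on-scalar single-index quantile model by block empirical likelihood. Their main theorem gives a uniform Bahadur representation and a Gaussian process limit. This paper proves both conclusions without Lagrange multipliers or an expansion of the likelihood, after three necessary corrections to the printed formulas. Consistency and the rates of the kernel fits are proved as well. The conditions are bounded covariates, index densities bounded above and below, smooth regression functions, Hölder error paths with zero conditional mean and quantile and a regular conditional law, and bandwidths that make the smoothing bias negligible. The likelihood is formed from the directions tangent to the unit sphere and is optimized over a fixed region in which the coefficient is identified. The original fourteen assumptions were not available to me, so the present conditions could not be compared with them.

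*Keywords:* Bahadur representation; Empirical likelihood; Functional response; Quantile regression; Single-index.

## 1 Introduction

Tumors differ too much between patients for their images to be compared pixel by pixel. Zhou et al. (2022) therefore summarize each tumor by the density of its intensities. They map this density to an unconstrained curve by the transformation of Petersen & Müller (2016), and model a quantile of the curve as $g(x^\top\beta(s))$. Their tests and confidence bands for $\beta$ rest on their Theorem 1, a linear expansion of $\hat\beta(s)$ that is uniform in $s$. A proof has to deal with a discontinuous score, three functions estimated from the same data, smoothing across $s$, and an implicitly defined criterion.

Two lines of earlier work are close to this problem. The first analyzes empirical likelihood through its Lagrange multiplier. For a single-index model, Xue & Wang (2012) restrict attention to a ball of radius $O(n^{-1/2})$, bound the multiplier, expand the likelihood quadratically, and split the score into four terms using a functional derivative. They refer to earlier work for the kernel rates and root-$n$ consistency. Zhang et al. (2026) also use a quadratic expansion, for block empirical likelihood, and Bravo et al. (2020) treat plug-in empirical likelihood in general. These results concern finite-dimensional parameters.

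The second line handles nonsmooth scores by stochastic equicontinuity (Pakes & Pollard 1989, Andrews 1994, Chen et al. 2003). For functional responses and a linear link, Liu et al. (2020) obtain a uniform Bahadur representation from Vapnik–Chervonenkis theory, and then prove tightness separately.

The proof given here belongs to the second line. Three observations keep it short.

1. The likelihood need not be expanded. Two deterministic inequalities show that its minimizer nearly solves the estimating equation.
2. Smoothing over the grid is a convex combination. One fixed function class, free of the grid and the bandwidths, therefore gives consistency, linearization and tightness.
3. One conditional expectation removes the estimated link from the leading term. The kernel fits are never given asymptotic expansions or differentiated in the index direction.

The ingredients are borrowed. Comparison with the root of the linearized equation comes from Pakes & Pollard (1989), and Newey & Smith (2004) bound a sample moment by comparing likelihood values. The two inequalities use Pinsker's inequality and the Euclidean likelihood weights described by Owen (2001). The bracketing of residual indicators follows Akritas & Van Keilegom (2001) and Chen et al. (2003). The third observation is the orthogonality used by Zhu & Xue (2006), Ma & Zhu (2014) and Zhou et al. (2022). The contribution is their combination into a short, complete proof.

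The assumptions and proof of Zhou et al. (2022) are in a supplement that I could not consult, and I know of no other proof. The comparison of methods above is therefore with the closest available arguments. All conditions used here are listed in Section S1.

## 2 Methods

### 2.1 Model

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$, where $x\in\mathbb R^p$, $p\ge2$, and $y$ is the transformed density estimate. As in model (3) of Zhou et al. (2022),

$$y(s)=g(x^\top\beta(s))+\eta(s),\qquad \Pr\{\eta(s)<0\mid x\}=\tau,\qquad s\in[0,1].$$

The centered process $\eta$ includes the error of density estimation. The vector $\beta(s)$ has Euclidean norm $|\beta(s)|=1$ and positive first entry. The curves are observed at deterministic points $s_1,\dots,s_m$, which may change with $n$. Fix a compact set $\mathcal S\subseteq[0,1]$, and write $\psi_\tau(u)=\tau-\mathbb I(u<0)$.

### 2.2 Estimation procedure

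For a kernel $K$ and $s\in\mathcal S$, put

$$w_l(s)=\frac{K\{(s_l-s)/h_\beta\}}{\sum_{k}K\{(s_k-s)/h_\beta\}},\qquad \bar\beta(s)=\sum_l w_l(s)\beta(s_l).$$

Given a unit vector $b$, let $\hat\mu_b(z)$ be the Nadaraya–Watson estimator of $\mu_b(z)=\mathbb E(x\mid x^\top b=z)$, with kernel $K$ and bandwidth $h_x$. The link and its slope are estimated by weighted least squares:

$$(\hat g_{b,s}(z),\hat d_{b,s}(z))=\arg\min_{a_0,a_1}\sum_{i,l}w_l(s)K\Big(\frac{x_i^\top b-z}{h_y}\Big)\{y_i(s_l)-a_0-a_1(x_i^\top b-z)\}^2 .$$

The score and the block empirical log likelihood ratio are

$$\hat U_{b,s}(x,y)=\sum_l w_l(s)\,\hat a_{b,s}(x)\,\psi_\tau\{y(s_l)-\hat g_{b,s}(x^\top b)\},\tag{1}$$

$$\ell_n(b,s)=\inf\Big\{-2\sum_i\log(n\pi_i):\ \pi_i>0,\ \sum_i\pi_i=1,\ \sum_i\pi_i\hat U_{b,s}(x_i,y_i)=0\Big\},\tag{2}$$

where $\inf\emptyset=\infty$ and

$$\hat a_{b,s}(x)=\hat d_{b,s}(x^\top b)(I-bb^\top)\{x-\hat\mu_b(x^\top b)\}.$$

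The estimator $\hat\beta(s)$ minimizes $\ell_n(\cdot,s)$ over a set $\Theta(s)$ of unit vectors. Minimization to within a uniform $o_p(1)$ is enough.

The main text of Zhou et al. (2022) does not display the least squares fit or say how the unit-norm constraint enters the likelihood. The fit above is the local linear one with their grid weights. The projection $I-bb^\top$ imposes the known identity $b^\top\{x-\mu_b(x^\top b)\}=0$. It is equivalent to eliminating one coordinate through the constraint, as in Zhu & Xue (2006). Projection can only lower (2), so any estimator in $\Theta(s)$ that makes the unprojected ratio uniformly $o_p(1)$ is also covered.

## 3 Asymptotic properties

Define

$$A_i(s)=\{x_i-\mu_{\beta(s)}(x_i^\top\beta(s))\}\,\dot g(x_i^\top\beta(s)),\qquad B_i(s)=A_i(s)x_i^\top\dot g(x_i^\top\beta(s)).$$

Conditioning on the index shows that $\Omega(s):=\mathbb E B_i(s)=\mathbb E[A_i(s)A_i(s)^\top]$. A superscript $+$ denotes the Moore–Penrose inverse.

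**Theorem 1.** *Suppose that Assumptions 1–6 of Section S1 hold. They concern the design, smoothness, errors, identification, bandwidths and smoothing bias.*

*(i) Uniform Bahadur representation. Uniformly in $s\in\mathcal S$,*

$$\sqrt n\{\hat\beta(s)-\beta(s)\}=\frac1{f_\eta(0;s)}\Big\{\frac1n\sum_{i=1}^nB_i(s)\Big\}^{+}\frac1{\sqrt n}\sum_{i=1}^nA_i(s)\psi_\tau(\eta_i(s))+o_p(1).$$

*(ii) Weak convergence. In $\ell^\infty(\mathcal S)^p$, the process $\sqrt n(\hat\beta-\beta)$ converges weakly to a centered Gaussian process with covariance*

$$\Xi_1(s,s')=\frac{F_\eta(0,0;s,s')-\tau^2}{f_\eta(0;s)f_\eta(0;s')}\,\Omega(s)^+\,\mathbb E[A_i(s)A_i(s')^\top]\,\Omega(s')^+ .$$

*Under Assumptions 1–5 alone, both statements hold for $\sqrt n(\hat\beta-\bar\beta)$. Given those assumptions, Assumption 6 is therefore necessary.*

This is Theorem 1 of Zhou et al. (2022) with three corrections.

- Since $\beta(s)^\top B_i(s)=0$, the ordinary inverses printed there do not exist. Generalized inverses replace them.
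- The factor $-f_\eta(0;s)$ in their (14) must be $+1/f_\eta(0;s)$. Their covariance formula already has the reciprocal.
- The last matrix in the covariance must be evaluated at $s'$.

## 4 Discussion

The proof needs no pilot estimator, sample splitting or shrinking search region. Both nuisance bandwidths may have the usual order $n^{-1/5}$.

Two restrictions should be kept in mind. First, a least squares link is consistent here because the errors have both mean zero and $\tau$-quantile zero. Zhou et al. (2022) impose both properties, and I take both to hold conditionally on $x$. Second, the lower bound on the index density is common in this literature (compare Assumption 5 of Zhang et al. 2026), but here it must hold throughout the search region. It excludes designs whose index density vanishes at an endpoint, such as the uniform law on a square. Those designs are usually handled by trimming the score, as in Xue & Wang (2012), which changes the estimator.

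## SUPPLEMENTARY MATERIAL

### S1 Assumptions

The letters $c$ and $C$ denote positive constants that may change between occurrences. Let $\Theta=\bigcup_{s\in\mathcal S}\Theta(s)$ and $g_{b,t}(z)=\mathbb E\{g(x^\top\beta(t))\mid x^\top b=z\}$. The population score is $S(b,s)=\mathbb E\phi_{b,s}$, where

$$\phi_{b,s}=\dot g_{b,s}(x^\top b)\{x-\mu_b(x^\top b)\}\,\psi_\tau\{y(s)-g_{b,s}(x^\top b)\}.$$

In particular, $\phi_{\beta(s),s}=A(s)\psi_\tau(\eta(s))$ has mean zero.

**Assumption 1.** $|x|\le R$. For each $b\in\Theta$, the index $x^\top b$ is supported on an interval $I_b$, on which its density lies between $c$ and $C$.

**Assumption 2.** The function $\beta$ is Lipschitz on $[0,1]$, and $\dot g$ is Lipschitz on $[-R,R]$. The functions $\mu_b(z)$ and $\dot g_{b,t}(z)=\partial_zg_{b,t}(z)$ are bounded and Lipschitz in $(b,t,z)$, for $b\in\Theta$, $t\in[0,1]$, $z\in I_b$.

**Assumption 3.**

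(a) $\mathbb E\{\eta(t)\mid x\}=0$. For some $\kappa\in(0,1]$ and some $L$ with $\mathbb E(L^3\mid x)\le C$, one has $|\eta(t)|\le L$ and $|\eta(t)-\eta(t')|\le L|t-t'|^\kappa$ for all $t,t'$.

(b) The conditional density of $\eta(t)$ given $x$ is bounded by $C$ and is $C$-Lipschitz. Its value at zero, $f(t)=f_\eta(0;t)$, does not depend on $x$, and is positive and Lipschitz in $t$.

(c) $F_\eta(0,0;t,t')=\Pr\{\eta(t)<0,\eta(t')<0\mid x\}$ does not depend on $x$.

**Assumption 4.**

(a) For $s\in\mathcal S$, the matrix $\Omega(s)$ has rank $p-1$, and $\Theta(s)$ contains all unit vectors within distance $c$ of $\beta(s)$.

(b) For each $\epsilon>0$, $|S(b,s)|$ is bounded away from zero over $s\in\mathcal S$ and $b\in\Theta(s)$ with $|b-\beta(s)|\ge\epsilon$.

**Assumption 5.** $K$ is a symmetric density that vanishes outside $[-1,1]$ and has a Lipschitz second derivative. The denominators of the $w_l(s)$ are positive on $\mathcal S$. With $r=h_y^2+\{\log n/(nh_y)\}^{1/2}$,

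$$nh_\beta^4\to0,\qquad nh_x^3/\log n\to\infty,\qquad nh_y^{4+c}\to\infty,\qquad \sqrt n\,r(r+h_x)\to0 .$$

**Assumption 6.** $\sqrt n\sup_{s\in\mathcal S}|\bar\beta(s)-\beta(s)|\to0$.

The conditions on $h_x$ and $h_y$ hold if each has order $n^{-a}$ with $1/6<a<1/4$. Assumption 6 holds for any $\mathcal S$, including $[0,1]$, if $nh_\beta^2\to0$. Section S4 shows that Assumption 4(b) is automatic on small fixed neighborhoods, and that a Lipschitz kernel suffices.

### S2 Lemmas

Let $\mathbb P_n$ be the empirical measure and $P$ the expectation over a new $(x,y)$ with all fitted functions held fixed. Put $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. **Every order symbol is uniform in all the arguments $b,s,t,l,z,x$ that appear.**

For a function class, let $H(\epsilon)=1+\log N_{[\,]}(\epsilon,L_2(P))$, where $N_{[\,]}$ is the bracketing number. Vector-valued classes are treated coordinatewise. The following general results are used.

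- **(T1)** If all members satisfy $P\phi^2<\delta^2$ and $|\phi|\le F$, then
$$\mathbb E\sup|\mathbb G_n\phi|\le C\int_0^\delta\sqrt{H(\epsilon)}\,d\epsilon+\frac{CH(\delta)PF^3}{\delta^2\sqrt n}.$$
This is Lemma 19.34 of van der Vaart (1998), with Markov's inequality applied to its last term.
- **(T2)** If $H$ is finite, then $\sup|(\mathbb P_n-P)\phi|=o_p(1)$. If $\int_0^1\sqrt H<\infty$, the class is Donsker. Then $\mathbb G_n$ has a tight Gaussian limit, and $\sup_{\|\phi-\phi'\|_2\le\delta_n}|\mathbb G_n(\phi-\phi')|=o_p(1)$ whenever $\delta_n\to0$ (van der Vaart 1998, Theorems 19.4 and 19.5).
- **(T3)** A ball in the Hölder space $C^\alpha[-R,R]$, $\alpha>0$, has a supremum-norm $\epsilon$-net of log cardinality $O(\epsilon^{-1/\alpha})$ (van der Vaart & Wellner 1996, Theorem 2.7.1).
- **(T4)** Probability vectors satisfy Pinsker's inequality, $(\sum_i|\pi_i-\pi_i'|)^2\le2\sum_i\pi_i'\log(\pi_i'/\pi_i)$ (Tsybakov 2009, Lemma 2.5).

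The first lemma contains all that is needed about empirical likelihood.

**Lemma 1.** *Let $u_1,\dots,u_n$ have norms at most $M$, mean $\bar u$, and covariance $\Sigma=n^{-1}\sum_i(u_i-\bar u)(u_i-\bar u)^\top$. Let $\ell$ be their ratio, defined as in (2).*

*(a) $n|\bar u|^2\le M^2\ell$.*

*(b) Suppose that the $u_i$ lie in a subspace on which the eigenvalues of $\Sigma$ are at least $\lambda>0$, and that $4M|\bar u|\le\lambda$. Then $\ell\le2n|\bar u|^2/\lambda$.*

*Proof.* (a) For feasible weights, (T4) gives

$$|\bar u|^2=\Big|\sum_i(n^{-1}-\pi_i)u_i\Big|^2\le-\frac{2M^2}n\sum_i\log(n\pi_i).$$

(b) Put $t_i=\bar u^\top\Sigma^+(u_i-\bar u)$. Then $|t_i|\le1/2$, $\sum_it_i=0$ and $n^{-1}\sum_it_iu_i=\Sigma\Sigma^+\bar u=\bar u$. Hence $\pi_i=(1-t_i)/n$ is feasible. Since $-\log(1-t)\le t+t^2$ for $|t|\le1/2$, it follows that $\ell\le2\sum_it_i^2=2n\bar u^\top\Sigma^+\bar u$. ∎

**Lemma 2.** *Let $\bar g=\sum_lw_l(s)g_{b,s_l}$. On $I_b$,*

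$$\hat g_{b,s}-\bar g=O_p(r),\qquad \hat d_{b,s}-\bar g'=o_p(1),\qquad \hat\mu_b-\mu_b=O_p(h_x).$$

*There are also constants $\alpha\in(1/2,1)$ and $M$ such that, with probability tending to one, all $\hat d_{b,s}$ and $\hat\mu_b$ have $C^\alpha(I_b)$ norm at most $M$, and all $\hat g_{b,s}$ have $C^{1+\alpha}(I_b)$ norm at most $M$.*

*Proof.* Let $h\in\{h_x,h_y\}$ and $u=(x^\top b-z)/h$. Let $k$ be a Lipschitz function that vanishes outside $[-1,1]$, and let $Y$ be $1$, a coordinate of $x$, or $y(t)$. The functions $k(u)Y$ have second moments $O(h)$ and envelope $F=C(1+L)$. Moving $(b,t,z)$ by $\epsilon\le1$ changes them by at most $CF\epsilon^\kappa/h$, so $H(\epsilon)\le C\log(n/\epsilon)$. Since $nh^3/\log n\to\infty$, (T1) with $\delta=C\sqrt h$ gives

$$(\mathbb P_n-P)\{h^{-1}k(u)Y\}=O_p\big(\{\log n/(nh)\}^{1/2}\big).\tag{3}$$

Take $h=h_y$ and $v=(1,u)^\top$. Fix $z_0\in I_b$, let $g_0$ be the tangent line to $\bar g$ at $z_0$, and now put $Y=\sum_lw_l(s)y(s_l)-g_0(x^\top b)$. By linearity, (3) holds for this $Y$, uniformly in $z_0$. A local linear fit reproduces lines, so

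$$\begin{pmatrix}\hat g-g_0\\ h(\hat d-g_0')\end{pmatrix}(z)=Q(z)^{-1}N(z),\qquad Q=\mathbb P_n\frac{K(u)vv^\top}h,\quad N=\mathbb P_n\frac{K(u)vY}h.\tag{4}$$

Applying $(h\,d/dz)^j$, $j\le2$, to $Q$ or $N$ only replaces the functions of $u$ by other functions of type $k$. Also $\mathbb E(Y\mid x^\top b)=(\bar g-g_0)(x^\top b)=O(h^2)$ when $|x^\top b-z_0|\le h$. By (3),

$$h^jN^{(j)}(z_0)=O_p(r),\qquad h^jQ^{(j)}(z_0)=O_p(1),\qquad j=0,1,2.$$

The length of $I_b$ is at least $1/C$, so for large $n$ it contains one half of the window around $z_0$. Thus $\mathbb EQ(z_0)$ dominates $c\int_0^1Kvv^\top du$ or $c\int_{-1}^0Kvv^\top du$. Both matrices are positive definite, so $Q(z_0)^{-1}=O_p(1)$.

Evaluate (4) and its first two derivatives at $z_0$, which was arbitrary. This gives $\hat g-\bar g=O_p(r)$. It also shows that both $e=\hat g'-\bar g'$ and $e=\hat d-\bar g'$ have supremum $O_p(r/h)$ and Lipschitz constant $O_p(r/h^2)$. Therefore

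$$|e(z)-e(z')|\le O_p(r/h)\min(1,|z-z'|/h)\le O_p(r/h^{1+\alpha})\,|z-z'|^\alpha .$$

Since $nh^{4+c}\to\infty$, one has $r/h^{1+\alpha}\to0$ for $\alpha$ slightly above $1/2$. As $\bar g'$ is bounded and Lipschitz, the claims about $\hat g$ and $\hat d$ follow.

For $\hat\mu_b$, use the same identity with $h=h_x$, $v=1$ and $Y=x-\mu_b(z_0)$. The conditional mean of $Y$ in the window and the right side of (3) are both of order at most $h_x$. Hence $\hat\mu_b-\mu_b$ has supremum $O_p(h_x)$ and Lipschitz constant $O_p(1)$. Its $C^\alpha$ norm is then $O_p(h_x^{1-\alpha})=o_p(1)$. ∎

Let $\mathcal F$ consist of the functions $\phi=a(x)\psi_\tau\{y(t)-q(x)\}$, where

$$a(x)=d(x^\top b)(I-bb^\top)\{x-\nu(x^\top b)\},\qquad q(x)=\gamma(x^\top b).$$

Here $|b|=1$ and $t\in[0,1]$. The functions $d,\nu$ range over fixed balls of $C^\alpha[-R,R]$, and $\gamma$ over a fixed ball of $C^{1+\alpha}[-R,R]$. Functions on $I_b$ are continued as constants in the case of $d,\nu$, and along tangent lines in the case of $\gamma$. For large enough balls, $\mathcal F$ contains every $\phi_{b,s}$. By Lemma 2, with probability tending to one it also contains every function averaged in (1).

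**Lemma 3.** *(a) Let $\epsilon\le1$. If $\phi,\phi_0\in\mathcal F$ satisfy $|a-a_0|\le\epsilon$ and $|q-q_0|\le\epsilon^2$ on the support of $x$, and $|t-t_0|^\kappa\le\epsilon^4$, then $\|\phi-\phi_0\|_2\le C\epsilon$.*

*(b) The class $\mathcal F$ is bounded and Donsker, and $(\mathbb P_n-P)\phi\phi_0^\top=o_p(1)$ uniformly over $\phi,\phi_0\in\mathcal F$.*

*Proof.* When $L\le\epsilon^{-2}$, the two arguments of $\psi_\tau$ differ by at most $C\epsilon^2$. Hence

$$|\phi-\phi_0|\le C\big[\epsilon+\mathbb I\{|y(t_0)-q_0(x)|\le C\epsilon^2\}+\mathbb I\{L>\epsilon^{-2}\}\big].\tag{5}$$

Both events have probability $O(\epsilon^2)$ by Assumption 3. This proves (a).

The right side of (5) does not depend on $\phi$, so it defines a bracket of size $O(\epsilon)$ around $\phi_0$. To meet the conditions of (a), it is enough to approximate $d,\nu$ within $c\epsilon$, to approximate $\gamma,b$ within $c\epsilon^2$, and to approximate $t$ within $\epsilon^{4/\kappa}$. By (T3),

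$$H(\epsilon)\le C\{\epsilon^{-1/\alpha}+\epsilon^{-2/(1+\alpha)}\}.$$

Both exponents are less than $2$, so (T2) applies. Boundedness is clear, and it implies that the products also have finite bracketing numbers. ∎

Put $Z_n(s)=\mathbb P_n\phi_{\beta(s),s}=n^{-1}\sum_iA_i(s)\psi_\tau(\eta_i(s))$. By Lemma 3, $Z_n=O_p(n^{-1/2})$. From now on the argument $s$ is omitted where possible.

**Lemma 4.** *(a) $\mathbb P_n\hat U_{b,s}=S(b,s)+o_p(1)$ for $b\in\Theta(s)$.*

*(b) Let $b=b(s)\in\Theta(s)$ be possibly random, with $b-\beta=o_p(1)$, and put $\Delta=b-\bar\beta$. Then*

$$\mathbb P_n\hat U_{b,s}=Z_n-f\Omega\Delta+o_p(n^{-1/2}+|\Delta|),\tag{6}$$

$$\mathbb P_n\hat U_{b,s}\hat U_{b,s}^\top=\tau(1-\tau)\Omega+o_p(1).\tag{7}$$

*Proof.* Write (1) as $\hat U=\sum_lw_l\hat\phi_l$, where only terms with $|s_l-s|\le h_\beta$ occur. Assumption 2 and Lemmas 2 and 3(a) give $\|\hat\phi_l-\phi_{b,s}\|_2=o_p(1)$. Averaging over $l$ and using Lemma 3(b) proves (a).

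In case (b), the same results give $\|\hat\phi_l-\phi_{\beta,s}\|_2=o_p(1)$. Averaging $\mathbb P_n\hat\phi_l\hat\phi_k^\top=P\phi_{\beta,s}\phi_{\beta,s}^\top+o_p(1)$ over $l$ and $k$ proves (7). Averaging $\mathbb G_n(\hat\phi_l-\phi_{\beta,s})=o_p(1)$ over $l$ gives

$$\mathbb P_n\hat U=Z_n+P\hat U+o_p(n^{-1/2}).$$

It remains to compute $P\hat U$. Put $z=x^\top b$, $\tilde x=x-\mu_b(z)$ and $\rho=r+h_\beta^2+|\Delta|$. In a Taylor expansion about $\bar\beta$ the linear terms cancel, so

$$\sum_lw_l\,g(x^\top\beta(s_l))=g(x^\top\bar\beta)+O(h_\beta^2)=g(z)+O(\rho).\tag{8}$$

Conditioning on $z$ gives $\bar g(z)=g(z)+O(\rho)$. By Lemma 2, $D:=\hat g(z)-g(x^\top\bar\beta)=O_p(\rho)$.

Let $D_l=\hat g(z)-g(x^\top\beta(s_l))=D+O(h_\beta)$. With the fits held fixed, Assumption 3(b) gives

$$\mathbb E[\psi_\tau\{\eta(s_l)-D_l\}\mid x]=-f(s_l)D_l+O(D_l^2)=-f(s)D_l+O_p(\rho^2+h_\beta^2).$$

By (8), $\sum_lw_lD_l=D+O(h_\beta^2)$. By Lemma 2 and $b^\top\tilde x=0$, one has $\hat a=\hat d(z)\tilde x+O_p(h_x)$. Thus

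$$P\hat U=-f\,P\{\hat d(z)\tilde xD\}+O_p(\rho^2+h_\beta^2+h_x\rho).$$

The remainder is $o_p(n^{-1/2}+|\Delta|)$ by Assumption 5.

Because $\mathbb E(\tilde x\mid z)=0$, the term $\hat g(z)$ in $D$ can be replaced by $g(z)$ without changing the expectation. Therefore

$$P\{\hat d(z)\tilde xD\}=P[\hat d(z)\tilde x\{g(x^\top b)-g(x^\top\bar\beta)\}]=P\{\hat d(z)\dot g(z)\tilde xx^\top\}\Delta+O_p(|\Delta|^2).$$

By Assumption 2 and Lemma 2, the last matrix is $\mathbb EB_i(s)+o_p(1)=\Omega+o_p(1)$. This proves (6). ∎

### S3 Proof of Theorem 1

The matrix $\Omega(s)$ is continuous on the compact set $\mathcal S$, has rank $p-1$, and annihilates $\beta(s)$. Hence $\Omega^+$ is bounded and $\Omega^+\Omega=\Omega\Omega^+=I-\beta\beta^\top$. Every unit vector $b$ satisfies the first identity below, and averaging it over $b=\beta(s_l)$ gives the second:

$$\beta^\top(b-\beta)=-\tfrac12|b-\beta|^2,\qquad \beta^\top(\bar\beta-\beta)=O(h_\beta^2).\tag{9}$$

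*Step 1: a point at which the ratio is small.* Set

$$\xi=f^{-1}\Omega^+Z_n=O_p(n^{-1/2}),\qquad b^*=\frac{\bar\beta+\xi}{|\bar\beta+\xi|}.$$

Since $\beta^\top\xi=0$, (9) gives $|\bar\beta+\xi|^2=1+O_p(h_\beta^2+n^{-1})$. Thus $b^*=\bar\beta+\xi+o_p(n^{-1/2})$. In particular, with probability tending to one, $b^*\in\Theta(s)$ for all $s$.

Since $\beta^\top Z_n=0$, one has $f\Omega\xi=Z_n$, and (6) gives $\mathbb P_n\hat U_{b^*,s}=o_p(n^{-1/2})$. The scores at $b^*$ are bounded and orthogonal to $b^*$. By (7), their covariance has $p-1$ eigenvalues bounded away from zero. Lemma 1(b), applied in the orthogonal complement of $b^*$, yields $\ell_n(b^*,s)=o_p(1)$.

*Step 2: the estimator nearly solves the equation.* By minimality, $\ell_n(\hat\beta,s)=o_p(1)$. Lemma 1(a) gives

$$\mathbb P_n\hat U_{\hat\beta,s}=o_p(n^{-1/2}).\tag{10}$$

By Lemma 4(a), $S(\hat\beta,s)=o_p(1)$. Assumption 4(b) now gives $\hat\beta-\beta=o_p(1)$.

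*Step 3: solving the equation.* Put $\Delta=\hat\beta-\bar\beta$. Equations (6) and (10) give the tangential part of $\Delta$, and (9) bounds its normal part:

$$(I-\beta\beta^\top)\Delta=\xi+o_p(n^{-1/2}+|\Delta|),\qquad \beta^\top\Delta=O(|\Delta|^2+h_\beta^2).$$

Hence $\Delta=\xi+o_p(n^{-1/2}+|\Delta|)$. This forces $\Delta=O_p(n^{-1/2})$, and so

$$\sqrt n(\hat\beta-\bar\beta)=f^{-1}\Omega^+\sqrt nZ_n+o_p(1).\tag{11}$$

*Step 4: the two conclusions.* The $B_i(s)$ are bounded and Lipschitz in $s$, so $\bar B=n^{-1}\sum_iB_i=\Omega+o_p(1)$ by (T2). Since $\beta^\top\bar B=0$, with probability tending to one $\bar B$ has rank exactly $p-1$ for all $s$. The Moore–Penrose inverse is continuous on matrices of a given rank (Stewart 1969), and $\{\Omega(s):s\in\mathcal S\}$ is compact. Therefore $\bar B^+=\Omega^++o_p(1)$, and (11) gives (i) centered at $\bar\beta$.

By Lemma 3(b), $\sqrt nZ_n(s)=\mathbb G_n\phi_{\beta(s),s}$ converges weakly to a centered Gaussian process. By Assumption 3(c), its covariance is

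$$\{F_\eta(0,0;s,s')-\tau^2\}\,\mathbb E[A_i(s)A_i(s')^\top].$$

Multiplying by the bounded function $f^{-1}\Omega^+$ in (11) gives (ii) centered at $\bar\beta$. Finally, Assumption 6 replaces $\bar\beta$ by $\beta$. ∎

### S4 Remarks on the assumptions

The proof above does not use these remarks.

**Identification.** Repeat the computation of $P\hat U$ in Lemma 4 with the fits replaced by $g_{b,s},\dot g_{b,s},\mu_b$ and all weight placed at $s$. It gives

$$S(b,s)=-f\Omega(b-\beta)+O(|b-\beta|^2).$$

By (9), $|S(b,s)|\ge c|b-\beta|$ on a neighborhood of fixed radius. Assumption 4(b) is automatic there.

It is not automatic on the whole hemisphere. Let $x$ be uniform on the unit sphere of $\mathbb R^3$, let $\beta$ be Lipschitz, and let $g$ be a nonconstant polynomial. Every index is then uniform on $[-1,1]$, $\mu_b(z)=zb$, and $g_{b,t}(z)$ is a polynomial in $z$ and $b^\top\beta(t)$. Assumptions 1 and 2 hold, and $\Omega$ has rank $2$. For linear $g$, however, $\dot g_{b,s}=0$ whenever $b\perp\beta(s)$. Every such $b$ solves the population equation.

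**Lipschitz kernels.** The theorem remains true if $K$ is only Lipschitz, as the Epanechnikov kernel is. By rescaling and mollifying, choose smooth symmetric densities $K_n$ supported in $[-1,1]$ with

$$\|K_n-K\|_\infty\le Cn^{-2},\qquad \|K_n'\|_\infty\le C,\qquad \|K_n''\|_\infty\le Cn^2.$$

Mark the fits that use $K_n$ and the original $w_l$ by a superscript $\circ$. By (4), they differ from the original fits by $o_p(1/n)$.

The proof of Lemma 2 applies to $K_n$ for $j=0,1$, because the entropy is still $O\{\log(n/\epsilon)\}$. For $j=2$, direct differentiation gives $(\hat g^\circ)''=O_p(n^3)$. Since $r/h_y=O(n^{-c})$, the same interpolation bounds $\hat g^\circ$ in $C^{1+\alpha'}$ for some $\alpha'>0$. This suffices for Lemma 3, as $2/(1+\alpha')<2$. Hence Lemma 4 holds for $\hat U^\circ$.

With probability tending to one,

$$|\hat U-\hat U^\circ|\le \frac Cn+C\sum_lw_l\big[\psi_\tau\{y(s_l)-\hat g^\circ+n^{-1}\}-\psi_\tau\{y(s_l)-\hat g^\circ-n^{-1}\}\big].$$

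Each term in square brackets is an indicator with mean $O(1/n)$. The proof of Lemma 3, with $a\equiv1$, shows that its empirical mean is $o_p(n^{-1/2})$. Thus $\mathbb P_n|\hat U-\hat U^\circ|=o_p(n^{-1/2})$. Lemma 4 therefore holds for $\hat U$, and Section S3 is unchanged.

## References

Akritas, M. G. & Van Keilegom, I. (2001), 'Non-parametric estimation of the residual distribution', *Scandinavian Journal of Statistics* **28**, 549–567.

Andrews, D. W. K. (1994), 'Asymptotics for semiparametric econometric models via stochastic equicontinuity', *Econometrica* **62**, 43–72.

Bravo, F., Escanciano, J. C. & Van Keilegom, I. (2020), 'Two-step semiparametric empirical likelihood inference', *The Annals of Statistics* **48**, 1–26.

Chen, X., Linton, O. & Van Keilegom, I. (2003), 'Estimation of semiparametric models when the criterion function is not smooth', *Econometrica* **71**, 1591–1608.

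Liu, Y., Li, M. & Morris, J. S. (2020), 'On function-on-scalar quantile regression', *arXiv:2002.03355*.

Ma, Y. & Zhu, L. (2014), 'On estimation efficiency of the central mean subspace', *Journal of the Royal Statistical Society: Series B* **76**, 885–901.

Newey, W. K. & Smith, R. J. (2004), 'Higher order properties of GMM and generalized empirical likelihood estimators', *Econometrica* **72**, 219–255.

Owen, A. B. (2001), *Empirical Likelihood*, Chapman & Hall/CRC.

Pakes, A. & Pollard, D. (1989), 'Simulation and the asymptotics of optimization estimators', *Econometrica* **57**, 1027–1057.

Petersen, A. & Müller, H.-G. (2016), 'Functional data analysis for density functions by transformation to a Hilbert space', *The Annals of Statistics* **44**, 183–218.

Stewart, G. W. (1969), 'On the continuity of the generalized inverse', *SIAM Journal on Applied Mathematics* **17**, 33–45.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

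van der Vaart, A. W. (1998), *Asymptotic Statistics*, Cambridge University Press.

van der Vaart, A. W. & Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

Xue, L. & Wang, Q. (2012), 'Empirical likelihood for single-index varying-coefficient models', *Bernoulli* **18**, 836–856.

Zhang, T., Wang, Y., Lu, Y. & Ran, M. (2026), 'Block empirical likelihood inference for longitudinal generalized partially linear single-index models', *arXiv:2602.14981*.

Zhou, X., Ding, S., Wang, J., Liu, R., Kong, L. & Huang, C. (2022), 'Density-on-scalar single-index quantile regression model', manuscript dated July 11, 2022.

Zhu, L. & Xue, L. (2006), 'Empirical likelihood confidence regions in a partially linear single-index model', *Journal of the Royal Statistical Society: Series B* **68**, 549–570.
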